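# Trimming ancestral families in sequential importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating large weights can stabilize a particle filter, but the best truncation depends on unknown tails. We give a filter that needs no threshold. It disregards the few heaviest ancestral families when setting the number of particles, and drops the heaviest family from the final estimate. Consider any model with $K$ steps. Suppose that some fixed truncation gives the standard $n$-particle likelihood estimate a relative mean squared error of at most $R$ at every step. As $(R+K/n)\log n\to0$, the new filter has relative mean squared error at most $(4+o(1))(R+K/n)$, with $(1+o(1))n$ expected particles per step. No boundedness or mixing is assumed.

The filter also turns the central limit variance $\sigma^2$ into a finite sample guarantee. If $n/\log n$ exceeds a universal multiple of $K+\sigma^2$, the estimate that retains all families has relative mean squared error at most $\sigma^2/n+3(K+\sigma^2)/n^2$. When $\sigma^2=O(K)$, an average of $O(K\log K)$ particles per step therefore suffices. We construct models with $\sigma^2=O(K)$ on which every particle method with the same proposals and a fixed population needs order $K^2/\log^2K$ particles. Optimal rates are derived for weights with polynomial tails.

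**Key Words:** Particle filter; Truncated importance sampling; Oracle inequality; Heavy tails.

## 1 Introduction

Sequential importance sampling with resampling, or particle filtering, is a standard way to evaluate the likelihood of a partially observed process (Gordon et al., 1993; Del Moral, 2004). A path $X_{1:K}$ is built from proposal kernels $g_k(\cdot\mid x_{1:k-1})$, and step $k$ carries a finite weight $w_k(x_{1:k})\ge0$. The aim is to estimate

$$Z_k=E_g[w_1\cdots w_k],\qquad k=1,\dots,K,$$

and the target law $f_k$ with density $w_1\cdots w_k/Z_k$ relative to the proposal. In a state space model, $Z_k$ is the likelihood of the first $k$ observations. Our only standing assumption is that $0<Z_k<\infty$. The *standard filter* draws $n$ particles at each step, choosing their parents independently in proportion to the latest weights. It estimates $Z_k$ by the product of the average weights.

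If a proposal has poor tails, this estimate can have infinite variance. Ionides (2008) proposed replacing $w_k$ by $w_k\wedge\tau$, and took as a benchmark the *oracle* threshold that minimizes mean squared error. For independent samples, his simulations showed that minimizing an unbiased risk estimate comes close to the oracle. He pointed out that the dependence among particles obstructs this approach in a filter, and used $\tau=n^{1/2}$ there. We ask whether a filter can match the best truncation without knowing it.

A large weight does two kinds of harm in a filter. It inflates the estimate, and it crowds other particles out at the next resampling. We treat these separately. A *family* is the set of descendants of one initial particle. Fix $n\ge2$ and put $L=\lceil4\log_2n\rceil$. The *trimmed filter* runs as follows.

1. Draw $N_1=n$ particles from $g_1$, each founding a family, and set $c_1=1/n$.
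2. At step $k$, give each particle the mass $c_kw_k$. Let $Y_k^i$ be the total mass of family $i$ and let $S_k=\sum_iY_k^i$. Write $S_k^{(\ell)}$ for this sum with its $\ell$ largest terms omitted.
3. If $S_k^{(L)}\le S_k/n^2$, halt and report zero for all later estimates. Otherwise set
$$N_{k+1}=\big\lceil nS_k/S_k^{(L)}\big\rceil,\qquad c_{k+1}=S_k/N_{k+1}. \tag{1}$$
Choose $N_{k+1}$ parents independently in proportion to their masses, extend them with $g_{k+1}$, and return to 2.

The sum $S_k$ is the usual product of average weights. Rule (1) reserves about $n$ particles for the lighter families, however large the heaviest ones become. The *trimmed estimate* of $Z_k$ is $S_k^{(1)}$.

Our main result is an oracle inequality. Run the standard filter with any fixed functions $0\le w_k'\le w_k$ in place of the weights, and let $R_k$ be its relative mean squared error for $Z_k$. If $\epsilon=\max_kR_k+K/n$ is at most $1/(200L)$, then for every $k$,

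$$E\big(S_k^{(1)}/Z_k-1\big)^2\le4(1+3\sqrt\epsilon)\,(R_k+k/n),\qquad EN_k\le n\big(1+12\sqrt{L\epsilon}\big). \tag{2}$$

The competitor may use hard, soft or path-dependent truncation, chosen at each step with full knowledge of the model. The extra term $k/n$ is the order of error of a filter with well behaved weights.

Section 2 bounds the mean squared error, and Section 3 bounds the number of particles and the chance of halting. Together they give a finite sample bound in terms of the central limit variance. Section 4 derives (2), and Section 5 finds optimal rates for polynomial tails. Section 6 shows by example that a fixed population cannot achieve the same guarantees.

Earlier work on data-driven truncation concerns mainly a single importance sample. Orenstein (2022) proved bounds in probability for a balancing rule, and Vehtari et al. (2024) smooth the largest weights with a fitted Pareto tail. Tan et al. (2026) explore such smoothing in sequential Monte Carlo. Deleting one term is motivated by the finding of Rivest and Hurtubise (1995) that optimal Winsorization typically alters about one observation. Trimming a logarithmic number of terms is familiar from robust mean estimation (Lugosi and Mendelson, 2021). We know of no previous oracle inequality for truncation inside a particle filter.

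For the standard filter, variance bounds linear in $K$ are known under boundedness or drift conditions (Cérou et al., 2011; Whiteley, 2013). Del Moral et al. (2026) give time-uniform error bounds under Lyapunov conditions. Closest to our setting, Golowich et al. (2026) use bounded one-step density ratios and $\chi^2$ divergences, and obtain a total variation guarantee with order $K^2$ particles.

Two ingredients of our method have precedents. Moments of products over distinct families underlie the variance estimators of Chan and Lai (2013) and Lee and Whiteley (2018). Random population sizes occur in splitting (Glasserman et al., 1999), the particle cascade (Paige et al., 2014) and alive filters (Del Moral et al., 2015; Sherlock et al., 2026). The new step is to use the first ingredient to control the second.

## 2 Mean squared error of the trimmed filter

Write $\mu(u)$ for the integral of $u$ against a measure $\mu$, and set $Z_0=1$. Let $\eta_1=g_1$, and let $\eta_j$ be the law of a path drawn from $f_{j-1}$ and extended by $g_j$. For a non-negative function $\varphi(x_{1:k})$ with $f_k(\varphi)<\infty$, define

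$$Q_{j,k}\varphi(x_{1:j})=\frac{Z_{j-1}}{Z_k}E_g[w_j\cdots w_k\varphi\mid X_{1:j}=x_{1:j}],\qquad j\le k.$$

Conditioning on $X_{1:j}$ gives

$$\eta_j(Q_{j,k}\varphi)=f_k(\varphi),\qquad \eta_j\big((Q_{j,k}\varphi)^2\big)=f_k(\varphi\,Q_{j,k}\varphi). \tag{3}$$

The function $\rho_{j,k}=Q_{j,k}1$ is the density of $X_{1:j}$ under $f_k$ relative to $\eta_j$. Set

$$v_k(\varphi)=\sum_{j=1}^k\eta_j\big((Q_{j,k}\varphi)^2\big),\qquad \sigma_k^2(\varphi)=v_k(\varphi)-kf_k(\varphi)^2.$$

The quantity $\sigma_k^2(\varphi)$ is the variance in the central limit theorem for the standard filter (Del Moral, 2004; Lee and Whiteley, 2018). We abbreviate $\sigma_K^2(1)$ to $\sigma^2$. A function $0\le\varphi\le1$ describes a truncation that keeps a fraction $\varphi$ of the weight of each path. The best balance between bias and variance is measured by

$$r_k=\inf_{0\le\varphi\le1}\Big\{\big(1-f_k(\varphi)\big)^2+v_k(\varphi)/n\Big\}. \tag{4}$$

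Let $Y_k^i(\varphi)$ be the sum of $c_kw_k\varphi$ over family $i$, and let $S_k(\varphi)=\sum_iY_k^i(\varphi)$. Let $\tilde f_k(h)$ be the weighted average of $h$ over all families but the heaviest, taken as zero if they have no mass. Finally, let $p_k$ be the probability of halting before step $k$.

**Theorem 1.** *For every model, every $n\ge2$ and every $k\le K$:*

*(a)* $E\big(S_k(\varphi)/Z_k-f_k(\varphi)\big)^2\le\sigma_k^2(\varphi)/n+p_kf_k(\varphi)^2$.

*(b)* $E\big(S_k^{(1)}/Z_k-1\big)^2\le4r_k+p_k$.

*(c)* $E\big(\tilde f_k(h)-f_k(h)\big)^2\le25r_k+p_k$ *whenever $0\le h\le1$.*

We first fix conventions for the proofs. Multiplying the weights by constants changes neither the particles nor the relative errors, so we take every $Z_k=1$. Let $\mathcal F_j$ be the history through step $j$. Let $\Gamma_j^i$ put mass $c_j$ on each step-$j$ particle of family $i$, so that $Y_j^i(\varphi)=\Gamma_j^i(w_j\varphi)$. Its conditional mean given $\mathcal F_{j-1}$ is

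$$\bar\Gamma_j^i(u)=\Gamma_{j-1}^i(w_{j-1}\,g_ju),\qquad\bar\Gamma_1^i=g_1/n,$$

where $g_ju$ integrates out the last coordinate. In particular, $\bar\Gamma_j^i(1)=Y_{j-1}^i$ for $j\ge2$. Omitting the superscript means summing over families.

For the analysis only, we continue a halted filter by exact integration, setting $c_j=0$ and $\Gamma_j^i=\bar\Gamma_j^i$ at all later steps. In the proofs, $Y$ and $S$ refer to this continued process. It agrees with the algorithm at step $k$ outside an event of probability $p_k$, on which the algorithm reports zero. It therefore suffices to prove Theorem 1 for the continued process, without the terms in $p_k$.

**Lemma 1.** *For distinct families $i_1,\dots,i_m$ and non-negative functions $u_1,\dots,u_m$,*

$$E\prod_{l=1}^m\Gamma_j^{i_l}(u_l)\le E\prod_{l=1}^m\bar\Gamma_j^{i_l}(u_l)\le n^{-m}\prod_{l=1}^m\eta_j(u_l), \tag{5}$$

*with equality if $m=1$. Moreover, for $u\ge0$,*

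$$E\big[c_j\bar\Gamma_j(u)\big]\le\eta_j(u)/n. \tag{6}$$

*Proof.* At $j=1$ the families are independent, and both claims hold with equality. Let $j\ge2$. After halting, $\Gamma_j^i=\bar\Gamma_j^i$. Before halting, and given $\mathcal F_{j-1}$, the $N_j$ draws are independent. Each has family label $i$ and path in $dx$ with probability $\bar\Gamma_j^i(dx)/S_{j-1}$.

Expand the first product in (5) as a sum over $m$-tuples of draws. A draw belongs to only one family, so only tuples of distinct draws contribute. There are at most $N_j^m$ of these, and $c_jN_j=S_{j-1}$. This proves the first inequality, with equality if $m=1$. The second follows by induction, since $\eta_{j-1}(w_{j-1}g_ju)=\eta_j(u)$.

By (1), for every family $i$,

$$c_j\le\frac{S_{j-1}^{(L)}}{n}\le\frac1n\sum_{l\ne i}\bar\Gamma_j^l(1).$$

Hence $c_j\bar\Gamma_j(u)\le n^{-1}\sum_{i\ne l}\bar\Gamma_j^l(1)\bar\Gamma_j^i(u)$, and (5) gives (6). □

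Inequality (6) is the purpose of rule (1). In the standard filter $c_j=S_{j-1}/n$, so the last sum also contains the terms $i=l$, which the central limit variance does not control.

*Proof of Theorem 1.* (a) We may assume $v_k(\varphi)<\infty$. Put $a_j=Q_{j,k}\varphi$. Since $a_{j-1}=w_{j-1}g_ja_j$, the sequence $M_j=\Gamma_j(a_j)$ is a martingale from $M_0=f_k(\varphi)$ to $M_k=S_k(\varphi)$. Conditional independence of the draws gives

$$E\big[(M_j-M_{j-1})^2\mid\mathcal F_{j-1}\big]\le c_j\bar\Gamma_j\big((a_j-M_0)^2\big). \tag{7}$$

Apply (6) and sum over $j$.

(b) Fix $0\le\varphi\le1$ with $v_k(\varphi)<\infty$. Put $b=1-f_k(\varphi)$ and $e^2=b^2+v_k(\varphi)/n$. Split the mass of family $i$ into $A_i=Y_k^i(\varphi)$ and $D_i=Y_k^i(1-\varphi)$, with totals $A$ and $D$. Consider

$$U=\sum_{i\ne l}D_iD_l+\sum_iA_i^2,$$

an analogue for families of the risk estimate in Ionides (2008). By (5), the first sum has mean at most $b^2$. Each $A_i$ is the final value of the martingale $\Gamma_j^i(a_j)$. That martingale has second moment $\eta_1(a_1^2)/n^2$ at $j=1$, and its later increments have conditional variance at most $c_j\bar\Gamma_j^i(a_j^2)$. By (6), $E\sum_iA_i^2\le v_k(\varphi)/n$. Thus $EU\le e^2$.

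Let $*$ denote the heaviest family, so that $S_k^{(1)}-A=D-A_*-D_*$. If this difference is negative, its absolute value is at most $A_*$. If it is non-negative, it is at most $D$ and at most $D-D_i$ for every $i$. Its square is then at most $\sum_iD_i(D-D_i)$. In both cases,

$$\big(S_k^{(1)}-A\big)^2\le U. \tag{8}$$

Since $EA=f_k(\varphi)$, part (a) gives $\|A-1\|_2\le e$. Hence $\|S_k^{(1)}-1\|_2\le2e$. Now minimize over $\varphi$.

(c) Put $T=\sum_{i\ne*}Y_k^i(h)$. The difference $T-S_k(\varphi h)$ lies between $-A_*$ and $D-D_*=(S_k^{(1)}-A)+A_*$. By (8), its absolute value is at most $2\sqrt U$. Part (a) and $v_k(\varphi h)\le v_k(\varphi)$ give $\|S_k(\varphi h)-f_k(h)\|_2\le e$. Finally, $T=\tilde f_k(h)S_k^{(1)}$, so $|\tilde f_k(h)-T|\le|S_k^{(1)}-1|$. These three bounds add to $5e$ in $L^2$. □

## 3 The number of particles

Theorem 1 is useful only if the filter is affordable and rarely halts. We set $N_k=0$ after halting. The next result is proved in Appendix A.

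**Theorem 2.** *(a) If $r=\max_{k\le K}r_k\le1/(100L)$, then for every $k\le K$,*

$$EN_k\le n\big(1+10\sqrt{Lr}\big)+2,\qquad p_k\le2k/n^2.$$

*(b) If $n\ge256L(K+\sigma^2)$, then*

$$\sum_{k=1}^KEN_k\le3n(K+\sigma^2),\qquad p_K\le3(K+\sigma^2)/n^2.$$

*(c) For any fixed model, $r_k\to0$, $p_k\to0$ and $EN_k/n\to1$ as $n\to\infty$.*

By part (c), the trimmed estimate is mean square consistent for every model. Part (b) and Theorem 1(a) give the following.

**Corollary 1.** *If $n\ge256L(K+\sigma^2)$, the trimmed filter draws at most $3n(K+\sigma^2)$ particles in expectation, and*

$$E\big(S_K/Z_K-1\big)^2\le\frac{\sigma^2}n+\frac{3(K+\sigma^2)}{n^2}.$$

The hypothesis involves only the central limit variance at the final step. Individual weights may have infinite variance, and the model need not forget its past.

## 4 Comparison with oracle truncation

Let $0\le w_k'\le w_k$ be non-random functions of the path. They may depend on $n$, $K$ and the model. Let $S_k'$ be the estimate from the standard $n$-particle filter run with these weights, taken as zero once all weights vanish. Put

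$$R_k=E\big(S_k'/Z_k-1\big)^2,\qquad\epsilon=\max_{k\le K}R_k+K/n.$$

No such filter can do much better than (4).

**Proposition 1.** *If $\epsilon<1$, then $r_k\le(1-\sqrt\epsilon)^{-2}(R_k+k/n)$ for every $k\le K$.*

The proof is in Appendix B.

**Theorem 3.** *If $\epsilon\le1/(200L)$, then (2) holds for every $k\le K$.*

*Proof.* For $\epsilon\le1/200$ we have $(1-\sqrt\epsilon)^{-2}\le1+2.3\sqrt\epsilon\le1.17$. Proposition 1 gives $r\le1.17\epsilon$, so Theorem 2(a) applies. Since $1/n\le\epsilon$, it gives the stated bound on $EN_k$, and also $p_k\le2\epsilon k/n$. By Theorem 1(b), the relative mean squared error is at most $4(1+2.3\sqrt\epsilon+\epsilon/2)(R_k+k/n)$, which is within the bound in (2). □

Accuracy of the competitor at the last step alone would not be enough. Let the proposals be fair bits, let $w_k=1$ for $k<K$, and let $w_K$ be the indicator of a secret string $s$. The choice $w_k'=1\{x_{1:k}=s_{1:k}\}$ gives $R_K=(1+1/n)^K-1$. Yet a method that tests $N$ paths finds a uniformly chosen secret with probability at most $N2^{-K}$.

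## 5 Optimal rates

Suppose that, for some $0<\alpha<1$,

$$f_k(\rho_{j,k}>x)\le Cx^{-\alpha}\qquad\text{for all }x>0\text{ and }j\le k\le K. \tag{9}$$

For $K=1$ this covers the infinite variance case of Ionides (2008), where the weight density is of order $z^{-(\alpha+2)}$.

For general $K$, suppose that $f_j(w_jZ_{j-1}/Z_j>x)\le C_0x^{-\alpha}$, and that the law of $X_{1:j}$ under $f_k$ has density at most $B$ relative to $f_j$. Then $\rho_{j,k}\le Bw_jZ_{j-1}/Z_j$, so (9) holds with $C=B^{1+\alpha}C_0$. The first condition concerns the tails of the proposals, and the second concerns only the targets.

**Theorem 4.** *Put $\Delta=(K/n^\alpha)^{2/(1+\alpha)}$ and $C'=C^2+C/(1-\alpha)$.*

*(a) If (9) holds and $C'\Delta\le1/(100L)$, then $E(S_K^{(1)}/Z_K-1)^2\le5C'\Delta$, and the expected total number of draws is at most $3nK$.*

*(b) Consider models with independent, identically distributed weights, and any procedure that sees only simulated weights and uses at most $3nK$ of them in expectation. On some such model satisfying (9) with $C=4$, its relative mean squared error is at least $\min(1,\Delta)/160$.*

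*Proof.* (a) Take $\varphi=1\{\max_j\rho_{j,k}\le\tau\}$. By (9) and (3),

$$1-f_k(\varphi)\le Ck\tau^{-\alpha},\qquad v_k(\varphi)\le\sum_jf_k(\varphi\rho_{j,k})\le\frac{Ck\tau^{1-\alpha}}{1-\alpha}.$$

With $\tau=(nk)^{1/(1+\alpha)}$ this gives $r_k\le C'\Delta$. Also, $v_K(\varphi)\ge Kf_K(\varphi)^2$ for every $\varphi$, so in every model

$$r_K\ge K/(n+K). \tag{10}$$

Here (10) forces $n\ge99K$, so $2K/n^2\le r_K$. Theorems 1(b) and 2(a) now give the claim.

(b) In one model all weights equal 1. In the other they equal $1+M$ with probability $q=1/(12nK)$ and 1 otherwise, where $M=q^{-1/(1+\alpha)}$. Both satisfy (9) with $C=4$, because $(1+M)q\le4(1+M)^{-\alpha}$. Their values of $Z_K$ are 1 and $Z=(1+Mq)^K$, and $(Z-1)^2\ge(KMq)^2\ge\Delta/12$.

The two runs can be coupled to agree with probability at least $1-3nKq=3/4$. A common output $z$ satisfies

$$(z-1)^2+(z/Z-1)^2\ge\frac{(Z-1)^2}{1+Z^2}\ge\frac{\min\{1,(Z-1)^2\}}5.$$

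The two risks therefore sum to at least $\min(1,\Delta)/80$. □

Under (9), the trimmed filter is accurate with $K^{1/\alpha}$ particles per step, up to a logarithmic factor, without knowing $\alpha$. For comparison, take independent mean-one weights with density of order $z^{-(\alpha+2)}$. The standard filter has infinite mean squared error. Truncation at $n^{1/2}$ multiplies the mean by $(1-b_n)^K$, with $b_n$ of order $n^{-\alpha/2}$, and so requires $n\gg K^{2/\alpha}$.

## 6 A toy example

Fix an integer $t\ge2$ and a number $1\le d\le t$. Put $m=\lceil3\log_2t\rceil$ and $K=2mt+1$. At step 1, a path receives a label $(s_1,\dots,s_m)$ uniform on $\{1,\dots,t\}^m$, and $w_1=1$. The remaining steps form $m$ rounds, each consisting of $t$ pairs of steps. In pair $s$ of round $l$ the weights are as follows.

- If $s_l\ne s$, both weights are 1.
- If $s_l=s$, the first weight is $d$. At the second step a fresh coin is tossed, with success probability $1/(dt)$. The weight is $t$ on success and 0 on failure.

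**Theorem 5.** *(a) In this model, $v_K(1)\le4K$, and $v_k(1)\le4k(1+d^2/t)$ for all $k$.*

*(b) Suppose that a procedure works through the steps in order and draws at most $dt/2$ particles at each, obtaining them from $g_1$ at step 1 and afterwards by extending particles of the previous step with $g_k$. However it chooses parents, it finds a path with $w_1\cdots w_K>0$ with probability at most $1/t$.*

*Proof.* (a) Given the label, the product of the weights in a pair has mean one. So $Z_k=1$ for odd $k$, and $Z_k=z=1+(d-1)/t\in[1,2]$ for even $k$. By (3), $v_k(1)=\sum_jf_k(\rho_{j,k})$.

For odd $k$, the label is uniform under $f_k$. We have $\rho_{j,k}=zw_j$ if $j$ is the second step of a pair, and $\rho_{j,k}=1$ otherwise. In the first case $f_k(w_j)\le2$. Every term is thus at most 4.

For even $k$, let $k$ begin pair $s$ of round $l$. The weight $w_k$ depends only on the label, so $\rho_{j,k}=\rho_{j,k-1}w_k/z$ for $j<k$. Under $f_{k-1}$, the mean of $\rho_{j,k-1}$ remains at most 4 after conditioning on $s_l=s$, an event of probability $1/t$. Therefore

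$$f_k(\rho_{j,k})\le f_{k-1}(\rho_{j,k-1}w_k^2)\le4+4d^2/t.$$

The term $j=k$ is at most $1+d^2/t$.

(b) A family keeps its label, so it must obtain a success at each of $m$ specified steps. Given the past, each of these has probability at most $(dt/2)/(dt)=1/2$. There are at most $t^2$ families, and $t^22^{-m}\le1/t$. □

Take $d=t$, so that $\sigma^2\le3K$. By Corollary 1, once $n\ge1024LK$ the estimate $S_K$ has relative mean squared error at most $4K/n$, with at most $12n$ particles per step on average. An average population of order $K\log K$ therefore gives vanishing error. Any fixed population below $t^2/2$, which is of order $K^2/\log^2K$, finds no path of positive weight with probability tending to one. This holds for every truncation rule and every resampling scheme.

The lower bound is sharp up to logarithms. For the standard filter, (7) holds with $c_j=S_{j-1}/n$, where $S_0=1$. The Cauchy–Schwarz inequality gives $E|M_j-M_{j-1}|\le\{\mathrm{Var}_{\eta_j}(\rho_{j,K})/n\}^{1/2}$. Its mean absolute relative error is thus at most $(K\sigma^2/n)^{1/2}$, in line with Golowich et al. (2026).

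A gap remains even when the central limit variance is linear at every step. With $d=\sqrt t$ we have $v_k(1)\le8k$ for all $k$. For $n\gg K\log K$, the trimmed filter is then accurate with $(1+o(1))n$ expected particles at each step. A fixed population still needs order $(K/\log K)^{3/2}$.

## 7 Discussion

Resampling destroys independence between particles, but Lemma 1 shows that it leaves enough independence between families to replace the choice of a threshold. Omitting heavy families in (1) prevents a family from coarsening its own approximation. Omitting the heaviest family from the estimate then gives (8) for all truncations at once.

The results have limits. The cost bounds hold in expectation, and individual steps can be much more expensive. Section 6 shows that such peaks cannot be avoided in general. The theory is informative only when $n$ exceeds a multiple of $K\log K$, since many families must survive. We have not shown that the logarithm, the constant 4 or the term $k/n$ in (2) is necessary. The competitors in Theorem 3 are fixed functions of a path, which excludes rules that depend on the other particles. Halting and deletion introduce bias, so the estimates do not give exact pseudo-marginal algorithms. The numerical constants are conservative, and we have not studied performance by simulation.

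## A More on the number of particles

We need upper and lower bounds on the trimmed total. The conventions of Section 2 remain in force.

**Lemma 2.** $P(S_k^{(L)}>2)\le2^{-L-1}$.

*Proof.* Sum $Y_k^{i_0}\cdots Y_k^{i_L}$ over ordered tuples of distinct indices, one index at a time. Each summation omits at most $L$ families, so the result is at least $(S_k^{(L)})^{L+1}$. By (5), its mean is at most 1. Apply Markov's inequality. □

Let $G$ be the event that $c_j\le2/n$ for all $j\le K$. By (1) and Lemma 2, $P(G^c)\le K2^{-L-1}$.

**Lemma 3.** *For any function $0\le\varphi\le1$ of $x_{1:k}$,*

$$P\Big(G,\ S_k^{(L)}<f_k(\varphi)-4\sqrt{Lv_k(\varphi)/n}\Big)\le2^{-L}.$$

*Proof.* Write $v=v_k(\varphi)$ and $a_j=Q_{j,k}\varphi$. We may assume $0<v<\infty$. For $\lambda>0$, define

$$\psi_j=\lambda E_g\Big[w_j\cdots w_k\varphi\exp\Big(-\frac\lambda n\sum_{l=j+1}^ka_l\Big)\Bigm|X_{1:j}\Big],\qquad\bar\psi_j=\psi_je^{-\lambda a_j/n}.$$

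Then $\psi_j\le\lambda a_j$, $\psi_k=\lambda w_k\varphi$ and $\psi_{j-1}=w_{j-1}g_j\bar\psi_j$.

Fix a set $I$ of families, and use a superscript $I$ for sums over it. When $0<c_j\le2/n$, independence of the draws and $1-x\le e^{-x}$ give

$$E\big[e^{-\Gamma_j^I(\psi_j)}\mid\mathcal F_{j-1}\big]\le\exp\Big\{-\bar\Gamma_j^I\Big(\frac{1-e^{-c_j\psi_j}}{c_j}\Big)\Big\}\le e^{-\bar\Gamma_j^I(\bar\psi_j)}.$$

The second inequality uses $1-e^{-x}\ge xe^{-x/2}$ and $c_j\psi_j/2\le\lambda a_j/n$. The resulting bound also holds when $c_j=0$, since $\psi_j\ge\bar\psi_j$.

Now $c_j$ is $\mathcal F_{j-1}$-measurable, and $\bar\Gamma_j^I(\bar\psi_j)=\Gamma_{j-1}^I(\psi_{j-1})$ for $j\ge2$. Iterating from $j=k$ down to $j=1$ yields

$$E\big[1_Ge^{-\lambda Y_k^I(\varphi)}\big]\le e^{-\lambda q|I|/n},\qquad q=f_k\big(\varphi e^{-\lambda\sum_ja_j/n}\big). \tag{11}$$

By (3), $q\ge f_k(\varphi)-\lambda v/n$ and $q^2\le f_k(\varphi)^2\le v$.

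Next choose $I$ independently of the filter, including each family independently with probability $1/2$. With probability at least $2^{-L}$ it misses the $L$ heaviest families. Given this event and the filter, $Y_k^I(\varphi)$ has mean at most $S_k^{(L)}/2$. Averaging (11) over $I$ and applying Jensen's inequality gives

$$E\big[1_Ge^{-\lambda S_k^{(L)}/2}\big]\le2^L\Big(\frac{1+e^{-\lambda q/n}}2\Big)^n\le2^L\exp\Big\{-\frac{\lambda f_k(\varphi)}2+\frac{5\lambda^2v}{8n}\Big\},$$

where we used $(1+e^{-x})/2\le e^{-x/2+x^2/8}$. By Markov's inequality with $\lambda=2nx/(5v)$,

$$P\big(G,\ S_k^{(L)}<f_k(\varphi)-x\big)\le2^Le^{-nx^2/(10v)}.$$

At $x=4\sqrt{Lv/n}$, the right side is $2^Le^{-1.6L}\le2^{-L}$. □

*Proof of Theorem 2.* In each part we may assume $2K\le n$. In (a) this follows from (10), in (b) from the hypothesis, and in (c) it holds for large $n$.

Suppose that for each $k<K$ we have a function $0\le\varphi\le1$ and a number $\theta_k$ with

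$$0<\theta_k\le f_k(\varphi)-4\sqrt{Lv_k(\varphi)/n}.$$

By Lemmas 2 and 3, $S_k^{(L)}\ge\theta_k$ for all $k<K$, except on an event of probability at most $2K/n^4$. Outside that event, $N_{k+1}\le nS_k/\theta_k+1$, and halting at step $k$ requires $S_k\ge n^2\theta_k$. We always have $N_{k+1}\le n^3$ and $ES_k=1$. Hence

$$EN_{k+1}\le\frac n{\theta_k}+2,\qquad p_k\le\frac1{n^3}+\frac1{n^2}\sum_{j<k}\frac1{\theta_j}. \tag{12}$$

(a) Choose $\varphi$ so that the expression in (4) is at most $25r/17$. By Cauchy–Schwarz,

$$1-f_k(\varphi)+4\sqrt{Lv_k(\varphi)/n}\le\sqrt{(1+16L)\,25r/17}\le5\sqrt{Lr}.$$

We may take $\theta_k=1-5\sqrt{Lr}\ge1/2$. Then $1/\theta_k\le1+10\sqrt{Lr}\le2$, and (12) gives the claim.

(b) Put $u_j=\eta_j(\rho_{j,K}^2)\ge1$ and $v=\sum_ju_j=K+\sigma^2$. The function $\zeta=g_{k+1}\rho_{k+1,K}$ has $f_k(\zeta)=1$ and, by Jensen's inequality, $f_k(\zeta^2)\le u_{k+1}$. Also $Q_{j,k}\zeta=\rho_{j,K}$ for $j\le k$. Take $\varphi=\min(1,\zeta/u_{k+1})$. Since $(\zeta-u)_+\le\zeta^2/(4u)$,

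$$f_k(\varphi)\ge\frac3{4u_{k+1}},\qquad v_k(\varphi)\le\frac v{u_{k+1}^2}.$$

As $Lv/n\le1/256$, we may take $\theta_k=1/(2u_{k+1})$. Then (12) gives $\sum_kEN_k\le2nv+2K\le3nv$ and $p_K\le3v/n^2$.

(c) For $\varphi=1\{\max_j\rho_{j,k}\le\tau\}$, (3) gives $v_k(\varphi)\le k\tau$, and $f_k(\varphi)\to1$ as $\tau\to\infty$. Use this $\varphi$ in (4) and (12), letting first $n$ and then $\tau$ tend to infinity. This gives $r_k\to0$, $p_k\to0$ and $\limsup EN_k/n\le1$. Finally, $EN_k\ge n(1-p_k)$. □

## B The risk of a truncated filter

We prove Proposition 1, again taking every $Z_k=1$. The argument keeps the leading terms in the second moment expansion of Cérou et al. (2011), which we derive directly.

Let $\Gamma_j'$ and $\bar\Gamma_j'$ be the analogues of $\Gamma_j$ and $\bar\Gamma_j$ for the standard filter with weights $w'$. Put

$$\gamma_j'(u)=E_g[w_1'\cdots w_{j-1}'u],\qquad Z_j'=E_g[w_1'\cdots w_j']=ES_j',\qquad Z_0'=1.$$

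For $u,\tilde u\ge0$, conditional independence of the $n$ draws gives

$$E\big[\Gamma_j'(u)\Gamma_j'(\tilde u)\mid\mathcal F_{j-1}\big]=\Big(1-\frac1n\Big)\bar\Gamma_j'(u)\bar\Gamma_j'(\tilde u)+\frac1n\bar\Gamma_j'(1)\bar\Gamma_j'(u\tilde u). \tag{13}$$

Dropping the last term and iterating,

$$E\big[\bar\Gamma_j'(u)\bar\Gamma_j'(\tilde u)\big]\ge(1-1/n)^{j-1}\gamma_j'(u)\gamma_j'(\tilde u). \tag{14}$$

Fix $k$. Set $h_j=E_g[w_j'\cdots w_k'\mid X_{1:j}]$ and $m_j=E[\Gamma_j'(h_j)^2]$, with $m_0=(Z_k')^2$. Then $m_k=E(S_k')^2$. By (13) and (14),

$$m_j\ge(1-1/n)m_{j-1}+n^{-1}(1-1/n)^{j-1}Z_{j-1}'\gamma_j'(h_j^2).$$

Solving this recursion and using $(1-1/n)^k\ge1-k/n$ gives

$$E(S_k')^2\ge\Big(1-\frac kn\Big)\Big\{(Z_k')^2+\frac1n\sum_{j=1}^kZ_{j-1}'\gamma_j'(h_j^2)\Big\}. \tag{15}$$

Take $\varphi=\prod_{j\le k}w_j'/w_j$, with $0/0=0$. Then $f_k(\varphi)=Z_k'$ and $Q_{j,k}\varphi=h_j\prod_{l<j}w_l'/w_l$. Since $w_l'\le w_l$, it follows that $\eta_j((Q_{j,k}\varphi)^2)\le\gamma_j'(h_j^2)$.

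Squared bias is at most mean squared error, so $1-\sqrt\epsilon\le Z_j'\le1$ for all $j$. Also $k/n\le\sqrt\epsilon$. Substituting (15) into $R_k=(1-Z_k')^2+E(S_k')^2-(Z_k')^2$ yields

$$R_k+\frac kn\ge\big(1-f_k(\varphi)\big)^2+(1-\sqrt\epsilon)^2\frac{v_k(\varphi)}n\ge(1-\sqrt\epsilon)^2r_k.\qquad\square$$
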